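# Analog Perceptrons: The Classification Theorem by Polynomial Division

Claude

*Autonomous unpublished manuscript*

The classification theorem of Y. Uesaka (1971) decides, by an explicit identity, whether a symmetric real function of $n$ real variables is a sum of functions of at most $m$ variables, where $0\le m<n$. We give a short, self-contained proof. A polynomial of degree at most $n$ is formed from values of the function and divided by $(1+t)^{n-m}$. The two sides of the identity are then two expressions for one coefficient of the quotient.

The argument does not need symmetry. It uses no Möbius inversion, and its only tool is the binomial series.

## I. Introduction

Uesaka (1971) carried the notion of order, due to M. Minsky and S. Papert (1969), over to Perceptrons with real inputs and output. The order of a function is the least $m$ for which it is a sum of functions of at most $m$ variables each. His principal result, the classification theorem (his Theorem 6), says that for $0\le m<n$ a symmetric function $\psi$ of $n$ real variables has order at most $m$ if and only if

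$$
\psi(x_1,\dots,x_n)=\sum_{k=0}^{m}(-1)^{m-k}\binom{n-1-k}{m-k}\sum_{1\le i_1<\dots<i_k\le n}\psi(x_{i_1},\dots,x_{i_k},a,\dots,a)
\tag{1}
$$

for all $x_1,\dots,x_n$ and $a$. His proof passes through a group-invariance theorem, two counting lemmas, a binomial identity and the inversion of a triangular system.

The same coefficients appeared later, without symmetry, in the theory of the anchored decomposition. Xu and Rahman (2004) obtained them by Taylor expansion, and they occur again in Kuo, Sloan, Wasilkowski and Woźniakowski (2010); see Rahman (2014, Theorem 4.1). That theory supplies the simplest earlier proof of (1) known to us. Let $X_A$ be the point obtained from $X$ by setting the coordinates outside $A$ equal to $a$. The proof has four steps:

(a) Introduce the components $\psi_B(X)=\sum_{A\subset B}(-1)^{|B|-|A|}\psi(X_A)$, and show by Möbius inversion that their sum is $\psi$.

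(b) Show that $\psi_B=0$ whenever $|B|$ exceeds the order of $\psi$.

(c) Expand the remaining components, exchange the summations, and count the sets $B$ of each size that contain a given $A$.

(d) Establish and apply the identity $\sum_{j=0}^{m-k}(-1)^j\binom{n-k}{j}=(-1)^{m-k}\binom{n-1-k}{m-k}$.

For recent accounts of (a) and (b), see Rieger and Wendland (2024, Theorem 1.2) and Balter (2026). For the rearrangement in (c), see Barker, Griebel and Hamaekers (2024, Section 2.3).

The proof below constructs no components and evaluates no alternating sum. Each variable that a function ignores contributes a factor $1+t$ to the polynomial $\sum_A\psi(X_A)t^{|A|}$. So, if $\psi$ has order at most $m$, this polynomial can be divided by $(1+t)^{n-m}$. Dividing in descending powers of $t$ gives the left side of (1) as the coefficient of $t^m$ in the quotient. Dividing in ascending powers gives the right side.

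The divisibility is a known fact in other coordinates. Grouping subsets by size is the symmetrization of Minsky and Papert. After the substitution $p=t/(1+t)$, our Lemma 1 becomes the variant due to Shi (2002), which Aaronson, Kothari, Kretschmer and Thaler (2020) call "erase-all-subscripts" symmetrization. At $t=-1$, the factor $1+t$ is also the cancellation behind (b). Our contribution is the derivation of (1) by the two divisions, for which we know no earlier source. We do not claim the removal of symmetry as new, since (a)–(d) also achieve it.

Section II gives the definitions. Section III proves the classification theorem and applies it to Uesaka's examples.

## II. Analog Perceptrons and Their Order

Let $E$ be the set of real numbers and let $n\ge1$. We identify the retina with the index set $R=\{1,\dots,n\}$. A *pattern* is a point $X=(x_1,\dots,x_n)$ of $E^n$, and a *function on $R$* is any mapping from $E^n$ to $E$. No regularity is assumed. A function is *symmetric* if it is unchanged by all permutations of its variables.

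**DEFINITION 1.** A function $\varphi$ on $R$ *depends only on* $B\subset R$ if $\varphi(X)=\varphi(Y)$ whenever $X$ and $Y$ agree on $B$.

This is Uesaka's condition that $B$ contain every variable effective to $\varphi$, because the coordinates outside $B$ can be changed one at a time.

**DEFINITION 2.** The *order* $o(\psi)$ is the least $m\ge0$ such that $\psi$ is a finite sum of functions, each depending only on a set of at most $m$ indices.

Since the sets may be enlarged, a function with $o(\psi)\le m\le n$ has such a representation in which every set has exactly $m$ indices.

**DEFINITION 3.** Fix a real number $a$. For a pattern $X$ and $A\subset R$, let $X_A$ have $i$-th coordinate $x_i$ if $i\in A$, and $a$ otherwise. The *level polynomial* of $\psi$ at $X$ is

$$
P_\psi(t)=\sum_{A\subset R}\psi(X_A)\,t^{|A|}.
\tag{2}
$$

Its degree is at most $n$. Since $X_R=X$, its coefficient of $t^n$ is $\psi(X)$.

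We shall use the binomial series, as an identity of formal power series:

$$
(1+t)^{-r}=\sum_{j\ge0}(-1)^j\binom{r-1+j}{j}t^j\qquad(r=1,2,\dots).
\tag{3}
$$

## III. Classification Theorem

Throughout this section, $m$ is an integer with $0\le m\le n-1$.

**LEMMA 1.** *If $o(\psi)\le m$, then $(1+t)^{n-m}$ divides $P_\psi(t)$ for every $X$ and $a$.*

*Proof.* As $P_\psi$ is additive in $\psi$, we may assume that $\psi$ depends only on a set $B$ of $m$ indices. Write each $A$ as $C\cup D$, with $C\subset B$ and $D\subset R-B$. Then $\psi(X_A)=\psi(X_C)$, so

$$
P_\psi(t)=\sum_{D\subset R-B}t^{|D|}\sum_{C\subset B}\psi(X_C)\,t^{|C|}
=(1+t)^{n-m}\sum_{C\subset B}\psi(X_C)\,t^{|C|}.
$$

Q.E.D.

**THEOREM 1.** *Let $\psi$ be a function on $R$, let $0\le m\le n-1$, and fix any real $a$. Then $o(\psi)\le m$ if and only if, for every $X$,*

$$
\psi(X)=\sum_{k=0}^{m}(-1)^{m-k}\binom{n-1-k}{m-k}\sum_{|A|=k}\psi(X_A).
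\tag{4}
$$

*Proof.* The function $X\mapsto\psi(X_A)$ depends only on $A$, so (4) implies $o(\psi)\le m$.

Conversely, let $o(\psi)\le m$ and fix $X$. By Lemma 1,

$$
P_\psi(t)=(1+t)^{n-m}Q(t)
$$

for a polynomial $Q$ of degree at most $m$. Comparing the coefficients of $t^n$ shows that the coefficient of $t^m$ in $Q$ is $\psi(X)$. On the other hand, (2) and (3) give

$$
Q(t)=(1+t)^{-(n-m)}P_\psi(t)
=\Bigg\{\sum_{j\ge0}(-1)^j\binom{n-m-1+j}{j}t^j\Bigg\}\Bigg\{\sum_{k=0}^{n}t^k\sum_{|A|=k}\psi(X_A)\Bigg\}.
$$

Here the coefficient of $t^m$ comes from the terms with $j=m-k$, and it is the right side of (4). Q.E.D.

Uesaka's statement is the symmetric case.

**COROLLARY 1 (classification theorem).** *Let $\psi$ be a symmetric function on $R$ and let $0\le m\le n-1$. Then $o(\psi)\le m$ if and only if (1) holds for all $x_1,\dots,x_n$ and $a$. For $m=n-1$, the coefficient of the $k$-th inner sum is $(-1)^{n-1-k}$.*

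*Proof.* For $A=\{i_1<\dots<i_k\}$, symmetry gives $\psi(X_A)=\psi(x_{i_1},\dots,x_{i_k},a,\dots,a)$, which is read as $\psi(a,\dots,a)$ when $k=0$. Hence (4) is (1), and Theorem 1 applies to every $a$. When $m=n-1$, all the binomial coefficients equal $1$. Q.E.D.

This completes the proof. For lower bounds on the order, it is often quicker to use Lemma 1 directly, as the examples of Uesaka (1971) show. Let $\operatorname{mult}(X)=x_1\cdots x_n$, and let uniform be the indicator of $x_1=\dots=x_n$. Given real $p_1,\dots,p_n$ and $\epsilon\ge0$, let tolerance be the indicator of the condition that $|x_i-p_i|\le\epsilon$ for all $i$. The case $\epsilon=0$ is called equal.

**PROPOSITION 1 (Uesaka).** *The functions* mult, min, max, equal *and* tolerance *have order $n$. If $n\ge2$, so does* uniform.

*Proof.* A nonzero monomial is not divisible by $1+t$. By Lemma 1 with $m=n-1$, it suffices to choose $X$ and $a$ so that $P_\psi$ is such a monomial.

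*Case* (i): mult and min. For $X=(1,\dots,1)$ and $a=0$, we have $P_\psi=t^n$.

*Case* (ii): max. For $X=(-1,\dots,-1)$ and $a=0$, we have $P_\psi=-t^n$.

*Case* (iii): equal and tolerance. For $X=(p_1,\dots,p_n)$ and $a>\epsilon+\max_i p_i$, we have $P_\psi=t^n$.

*Case* (iv): uniform, with $n\ge2$. For $X=(1,2,\dots,n)$ and $a=0$, we have $P_\psi=1$. Q.E.D.

## IV. Concluding Remarks

The proof explains the coefficients in the classification theorem. They are the first $m+1$ coefficients of $(1+t)^{-(n-m)}$, and they remove one factor $1+t$ for each of the $n-m$ variables that a summand ignores.

In deriving (4), we used the bound on the order only through divisibility. Lemma 1 therefore has a converse: for $0\le m<n$ and any fixed $a$, we have $o(\psi)\le m$ exactly when $(1+t)^{n-m}$ divides the level polynomial at every pattern.

Finally, the proofs of Lemma 1 and Theorem 1 use no special property of the real numbers. They apply unchanged to mappings from a product of $n$ nonempty sets into a commutative ring with unit, with a separate fixed value $a_i$ in each coordinate, since $1+t$ remains monic and invertible as a power series.
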